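\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=0.95in,height=8.6in]{geometry}

\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\PP{\mathbb{P}}
\newcommand\tP{\tilde{\mathbb{P}}}
\newcommand\tE{\tilde{\mathbb{E}}}
\newcommand\EY{\tilde{\mathbb{E}}^{Y}}
\newcommand\Fy{\mathcal{F}^Y}
\newcommand\G{\mathcal{G}}
\newcommand\cH{\mathcal{H}}
\newcommand\cL{\mathcal{L}}
\newcommand\scE{\mathcal{E}}
\newcommand\Dt{\Delta t}
\newcommand\hq{\hat{q}}
\newcommand\e{\mathrm{e}}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\pr}{pr}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assume}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}
\title[Particle bias in optimal stopping]{A $1/n$ Bound on the Particle Bias in Optimal Stopping Under Partial Information, for Almost Every Waiting Cost}
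\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We sharpen the error bound for Ludkovski's algorithm for optimal stopping of a partially observed diffusion, which combines a particle filter with regression Monte Carlo. The coefficients are bounded and Lipschitz, the reward is of class $C^2_b$, and branching is tree-based with a fixed period. With $n$ particles and exercise dates $\Dt$ apart, the filtering term of the original bound has order $1/(\Dt\sqrt n)$. We reduce it to $1/\sqrt n$, uniformly in $\Dt$. For the bias and for the loss of the computed stopping rule we go below this rate. If waiting costs $c$ per unit of time, their filtering term is $O(1/n)$ for Lebesgue almost every $c$, and its integral in $c$ is $O(1/n)$ uniformly in $\Dt$. No margin or ellipticity condition is imposed. On a fixed grid, with spatially sorted branching, exact regression and a no-ties condition, we identify the coefficient of $1/n$ for almost every $c$ and show that averaging two estimators cancels it. Examples show that the rates are attained and that exceptional costs exist. The regression term of the bound remains exponential in the number of dates.
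\end{abstract}

\keywords{optimal stopping, nonlinear filtering, particle filter, Gittins index, regression Monte Carlo}
\maketitle

\section{Introduction}

Let $U$ and $W$ be independent Wiener processes under a probability $\PP$. A hidden state $X$ in $\R^d$ and a multi-dimensional observation $Y$ evolve according to
\begin{equation}\label{eq:model}
dX_t=b(X_t)\,dt+\alpha(X_t)\,dU_t+\sigma(X_t)\,dW_t,\qquad dY_t=h(X_t)\,dt+dU_t,
\end{equation}
where $Y_0$ is fixed and $X_0\sim\xi_0$ is independent of $(U,W)$. A controller who sees only $Y$ may stop at any of the dates $t_k=k\Dt$, $0\le k\le M$, where $t_M=T$. She pays $c$ per unit of time until she does. Her value is
\begin{equation}\label{eq:problem}
V=V(c)=\sup_\tau\E\bigl[g(t_\tau,X_{t_\tau},Y_{t_\tau})-c\,t_\tau\bigr],
\end{equation}
where $\tau\in\{0,\dots,M\}$ is a stopping time of the observation filtration $(\Fy_{t_k})$. The cost could be absorbed into $g$. We display it because we are going to vary it.

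Ludkovski \cite{Lud} solves \eqref{eq:problem} by replacing the conditional law of $X$ with $n$ branching particles and applying the Longstaff--Schwartz method \cite{LS} to simulated paths of the particle system. His main result \cite[Theorem 1]{Lud} compares the fitted continuation value $\hq_k$ with the true one:
\begin{equation}\label{eq:old}
\|\hq_k-q_k\|_2\le 4^{M-k}\max_{j\ge k}\varepsilon_j+\frac{C(T)(T-t_k)}{\Dt\,\sqrt n}\,\|g\|_{1,\infty}.
\end{equation}
Here $\varepsilon_j$ is the sum of the projection and empirical errors at date $j$, and $\|\cdot\|_{1,\infty}$ is the $C^1_b$ norm. The second term is the one caused by partial information. It is expensive to control, since every simulated path carries its own $n$ particles.

The two terms have separate histories. The first comes from Egloff \cite{Egloff}, whose analysis was extended to general approximation classes by Zanger \cite{Z09,Z20}. As for the second, quantization of the filter is treated in \cite{PRS}, and particle versions of the stopping problem in discrete time appear in \cite[Section 2.5.6]{DHW}. For partially observed control, convergence of particle approximations is proved in \cite{BT,LTY}. The closest quantitative work is that of Bayraktar, Ekren, He and Zhang \cite{BEHZ}, on controlled filters on the torus with constant volatilities and no branching. They show that the particle value exceeds the true value by $O(n^{-1/2})$, and that this order is attained. The rate $1/n$ is obtained there, and by Bouchard and Tan \cite{BT}, for Brownian observations, an additive control and a reward that is strictly concave in the control. A choice between stopping and continuing has no such concavity. Fast rates for such choices have relied instead on a margin or density condition at the decision boundary, as in Belomestny \cite{Bel} and, for nested simulation with one date, Gordy and Juneja \cite{GJ}. Conditions of that kind are hard to check when the state is a measure.

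In this paper we determine the order of the filtering term, keeping the algorithm of \cite{Lud}. We assume bounded Lipschitz coefficients, $g\in C^2_b$, and tree-based branching with a fixed period. First, Theorem \ref{thm:main} removes the factor $1/\Dt$ from \eqref{eq:old}, as anticipated in the proof of \cite[Lemma 1]{Lud}. The resulting order $n^{-1/2}$ cannot be improved in $L^2$.

Second, that order typically does not reach the value or the stopping rule. The same theorem bounds the effect of the filter on the bias of $\hq_k$, on the computed value, and on the reward actually earned, by functions $\beta^n(c)$ that satisfy
\begin{equation}\label{eq:intro}
\int\beta^n(c)\,dc\le\frac{K}{n},\qquad \Leb\Bigl\{c:\ \sup_n n\beta^n(c)>z\Bigr\}\le\frac Kz .
\end{equation}
The constant $K$ does not depend on $\Dt$. In particular, on each grid the rate is $1/n$ for almost every $c$, with no logarithmic loss and no condition on the stopping boundary. At an exceptional cost the rate can be $n^{-1/2}$.

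Finally, Theorem \ref{thm:limit} computes the coefficient of $1/n$ for almost every $c$. It requires a fixed grid, branching sorted by position, no ties in the stopping index, and exact solution of the particle problem. To first order, the particle value then overshoots $V$ by as much as the particle rule falls short of it, so their average has error $o(1/n)$. We claim nothing new about the regression term, which stays exponential in $M$.

\begin{rem}
The proofs use the index of Gittins \cite{Git}, in the running-extremum form of Bank and El Karoui \cite{BEK,BF}. Qualitative stability of that representation is studied in \cite{HTZ}. For a single decision, the fact that losses integrated over a cost parameter are quadratic in the estimation error goes back at least to Schervish \cite{Sch}. We show that the index reduces all dates together to one finite measure on the line, whose mass is bounded independently of the grid. The maximal function of that measure then takes the place of a margin condition.
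\end{rem}

Section \ref{sec:problem} sets up the stopping problem and its index, and Section \ref{sec:algo} recalls the algorithm. Theorem \ref{thm:main} is proved in Section \ref{sec:errors} and Theorem \ref{thm:limit} in Section \ref{sec:limit}. Section \ref{sec:examples} contains the lower bounds, and Section \ref{sec:conclusion} closes the paper.

\subsection{Applications}
The parameter $c$ is present in many models of the form \eqref{eq:problem}. In investment timing with an unobserved growth rate, it is the expense of keeping the project available while learning. In replacement problems with a long-run average criterion, and in the computation of allocation indices, it is a multiplier, and the problem has to be solved over a range of its values. The first bound in \eqref{eq:intro} also covers any situation in which the cost is drawn from a bounded density and then revealed to the controller.

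\section{Optimization Problem}\label{sec:problem}

\subsection{Notation}
\begin{itemize}
\item Sums over dates end at $M-1$ unless another limit is shown. Minima over empty sets equal $+\infty$.
\item $\|\cdot\|_p$ is the $L^p$ norm under the reference measure $\tP$ defined below.
\item $C$ denotes constants that depend only on $T$, $\|h\|_\infty$, the branching period $\delta$, and the moment exponents in use.
\item $\lambda(u,u')$ equals $|u|$ if exactly one of $u,u'$ is strictly positive, and $0$ otherwise. In the first case $|u|+|u'|=|u-u'|$.
\item $\theta(x)=\min(1,|x|^{-3/2})$. For a finite measure $\mu$ on $\R$,
\[
\mu^*(c)=\sup_{\epsilon>0}\frac1\epsilon\int\theta\Bigl(\frac{c-x}{\epsilon}\Bigr)\,\mu(dx).
\]
\end{itemize}
The kernel $\theta$ is a mixture of indicators of centered intervals and has integral $6$. Hence $\mu^*(c)\le 6\sup_r\mu([c-r,c+r])/(2r)$, and the Hardy--Littlewood inequality gives
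\begin{equation}\label{eq:HL}
\Leb\{\mu^*>z\}\le 18\,\mu(\R)/z,\qquad z>0 .
\end{equation}

\subsection{Filtering Model}
The next two assumptions hold throughout. They follow from those of \cite{Lud}.

\begin{assume}\label{a:coef}
The functions $b,\alpha,\sigma,h$ are bounded and Lipschitz.
\end{assume}

\begin{assume}\label{a:g}
The reward $g$ and its derivatives up to order two are bounded and continuous.
\end{assume}

Let $\cL$ be the generator of $(t,X_t,Y_t)$. Fix any $L>\|\cL g\|_\infty$ and put $I=(-L,L)$. We consider costs $c\in I$. The mean rate of gain from waiting one date is
\[
f_k(x,y)=\frac1{\Dt}\,\E\bigl[g(t_{k+1},X_{t_{k+1}},Y_{t_{k+1}})-g(t_k,x,y)\,\big|\,X_{t_k}=x,\ Y_{t_k}=y\bigr].
\]
Dynkin's formula gives $|f_k|\le\|\cL g\|_\infty$, and the theorems use the smoothness of $g$ only through this bound. When a measure on $\R^d$ is applied to $f_k$, the second argument is $Y_{t_k}$.

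We recall the change of measure of filtering theory \cite{BC}. Under
\[
d\tP=\exp\Bigl(-\int_0^Th(X_t)\cdot dU_t-\frac12\int_0^T|h(X_t)|^2dt\Bigr)\,d\PP,
\]
the observation $Y$ is a Brownian motion independent of $(X_0,W)$. Let $W'$ be another independent Wiener process, and let $(X^{s,x}_t,a^{s,x}_t)_{t\ge s}$ solve
\begin{equation}\label{eq:flow}
dX=(b-\alpha h)(X)\,dt+\alpha(X)\,dY+\sigma(X)\,dW',\qquad da=a\,h(X)\cdot dY,
\end{equation}
starting from $(x,1)$. We take the continuous flow version \cite[Chapter 4]{Kun}, which is a functional of the increments of $(Y,W')$ on $[s,t]$. Write $\E'$ for integration over $W'$ alone, and set
\[
Q_{s,t}\phi(x)=\E'\bigl[a^{s,x}_t\phi(X^{s,x}_t)\bigr],\qquad \rho_t=\xi_0Q_{0,t},\qquad \pi_t=\rho_t/\rho_t1,\qquad R_k=\rho_{t_k}1 .
\]
Then $Q_{r,s}Q_{s,t}=Q_{r,t}$, and $\pi_t$ is the conditional law of $X_t$ given $\Fy_t$ under $\PP$. For every real $p$,
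\begin{equation}\label{eq:amom}
\tE\bigl[(a^{s,x}_t)^p\bigr]\le\exp\bigl(\tfrac12|p(p-1)|\,\|h\|_\infty^2(t-s)\bigr).
\end{equation}
By Jensen's inequality, $\|R_k\|_p+\|1/R_k\|_p\le C$ for $p\ge1$.

The particle filter uses auxiliary random inputs, independent of $(X_0,U,W)$. Let $\G_t$ be generated by the observations and the auxiliary inputs up to time $t$. The density of $\PP$ with respect to $\tP$ on $\G_{t_k}$ is $R_k$. We write $\tE_k,\E_k$ for expectations given $\G_{t_k}$, and $\EY$ for the $\tP$-expectation given $\Fy_T$. The operator $\tE_k$ integrates out all increments and inputs after $t_k$, and $\EY$ integrates out all auxiliary inputs. We always use these versions. By Fubini's theorem they commute.

\subsection{Snell Envelope}
From now on stopping times refer to $(\G_{t_k})$. Put
\[
G_k=\rho_{t_k}\bigl(g(t_k,\cdot,Y_{t_k})-ct_k\bigr).
\]
The expected reward of a rule $\tau$ in \eqref{eq:problem} is $J(\tau)=\tE[G_\tau]$. Girsanov's theorem applied to \eqref{eq:flow} gives
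\begin{equation}\label{eq:drift}
\tE_k[G_{k+1}-G_k]=\Dt\,\rho_{t_k}(f_k-c).
\end{equation}
The continuation values are defined by $q_M=G_M$ and $q_k=\tE_k[\max(G_{k+1},q_{k+1})]$. They depend on $Y$ alone, so $V=\max(G_0,q_0)=\sup_\tau J(\tau)$. We write $u_k=u_k(c)=q_k-G_k$.

If $(u'_j)$ is adapted and $\tau=\min\{j\ge k:u_j'\le0\}\wedge M$, then
\begin{equation}\label{eq:loss}
\max(G_k,q_k)-\tE_k[G_\tau]=\tE_k\sum_{j\ge k}1_{\{\tau\ge j\}}\,\lambda(u_j,u'_j).
\end{equation}
Indeed, the left side equals $u_k^+$ on $\{\tau=k\}$. On $\{\tau>k\}$ it equals $u_k^-$ plus the conditional mean of the same quantity at date $k+1$.

\subsection{Continuation Values and the Stopping Index}
We define $\gamma_{M-1},\dots,\gamma_0$ backwards, writing $\Gamma_{k,j}=\min(\gamma_k,\dots,\gamma_j)$. The index $\gamma_k$ is the solution $z$ of
\begin{equation}\label{eq:index}
z-\sum_{j>k}\E_k\bigl[(\Gamma_{k+1,j}-z)^+\bigr]=\pi_{t_k}f_k .
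\end{equation}
The left side is continuous and strictly increasing in $z$. Evaluating it at $\pm\|\cL g\|_\infty$ shows inductively that the solution exists and that $|\gamma_k|\le\|\cL g\|_\infty$. The index is $\Fy_{t_k}$-measurable and does not depend on $c$.

The following lemma is a discrete form of the representation in \cite{BEK,BF}. We need the lower bound \eqref{eq:growth}, which charges a rule for every date on which it disagrees with the optimal one.

\begin{lemma}\label{lem:index}
Let $\tau^*_k=\min\{j\ge k:\gamma_j\le c\}\wedge M$. For every stopping time $\tau\ge k$,
\begin{equation}\label{eq:growth}
\tE_k[G_{\tau^*_k}-G_\tau]\ge\Dt\,\tE_k\sum_{j\ge k}R_j\,|\Gamma_{k,j}-c|\,\bigl|1_{\{\tau>j\}}-1_{\{\tau^*_k>j\}}\bigr| .
\end{equation}
In particular $\tau_k^*$ is optimal. Moreover, for $k<M$,
\begin{equation}\label{eq:u}
u_k(c)=\Dt\,R_k\Bigl(\pi_{t_k}f_k-c+\sum_{j>k}\E_k\bigl[(\Gamma_{k+1,j}-c)^+\bigr]\Bigr).
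\end{equation}
Thus $u_k(c)$ has the sign of $\gamma_k-c$, and $|u_k(c)|\ge\Dt\,R_k|\gamma_k-c|$.
\end{lemma}

\begin{proof}
Let $S_i=\sum_{j\ge i}(\Gamma_{i,j}-c)$ and $S_M=0$. Since $(\Gamma_{i+1,j}-\gamma_i)^+=\Gamma_{i+1,j}-\Gamma_{i,j}$, equation \eqref{eq:index} says that $\pi_{t_i}f_i-c=\E_i[S_i-S_{i+1}]$. By \eqref{eq:drift} and Bayes' formula,
\[
\tE_k[G_\tau-G_k]=\Dt\,R_k\,\E_k[S_k-S_\tau]\le\Dt\,R_k\,\E_k\sum_{j=k}^{\tau-1}(\Gamma_{k,j}-c),
\]
because $\Gamma_{\tau,j}\ge\Gamma_{k,j}$ for $j\ge\tau$. For $\tau=\tau_k^*$ these two minima coincide, and equality holds. Also $\{\tau^*_k>j\}=\{\Gamma_{k,j}>c\}$. Therefore
\[
\tE_k[G_{\tau_k^*}-G_k]=\Dt\,R_k\,\E_k\sum_{j\ge k}(\Gamma_{k,j}-c)^+ .
\]
Subtracting and returning to $\tP$ gives \eqref{eq:growth}. The last display at date $k+1$, together with \eqref{eq:drift}, gives \eqref{eq:u}. The right side of \eqref{eq:u} vanishes at $c=\gamma_k$ and has slope at most $-\Dt\,R_k$.
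\end{proof}

\section{Algorithm}\label{sec:algo}

\subsection{Particle Filtering}
Fix a branching period $\delta>0$, which need not be related to $\Dt$. The particles start from $n$ independent draws from $\xi_0$. Between consecutive multiples of $\delta$, the position and weight $(v_i,a_i)$ of particle $i$ follow \eqref{eq:flow}, with initial weight $1$ and a private Wiener process in place of $W'$. As in the analysis of \cite{Lud}, these equations are taken to be solved exactly. At each positive multiple of $\delta$, particle $i$ is replaced by $o_i$ copies of itself. The mean of $o_i$ is $n\bar a_i$, where $\bar a_i=a_i/\sum_{i'}a_{i'}$.

The offspring numbers come from the tree-based rule of Crisan and Lyons \cite{CL}. The particles are placed at the leaves of a binary tree, which may depend on their positions. Every node receives a random count. Its mean is the sum of $n\bar a_i$ over the leaves below the node, and it equals that sum rounded down or up. The root has count $n$, and each count is divided between the two children using a fresh random number. The sequential procedure to which \cite{Lud} refers corresponds to the tree that splits off one leaf at a time; see \cite[Chapter 9]{BC}.

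For $l\delta\le t<(l+1)\delta$ set
\[
\rho^n_t\phi=\frac{A_l}{n}\sum_{i=1}^na_i(t)\,\phi(v_i(t)),\qquad A_0=1,\qquad A_{l+1}=\frac{A_l}n\sum_{i=1}^na_i\bigl((l+1)\delta-\bigr).
\]
Given $Y$, the particles move independently between branchings, and a branching preserves the conditional mean of $\rho^n$. Hence, for $s\le t$,
\begin{equation}\label{eq:unbiased}
\tE\bigl[\rho_t^n\phi\,\big|\,\G_s\vee\Fy_T\bigr]=\rho^n_sQ_{s,t}\phi,\qquad \EY[\rho^n_t\phi]=\rho_t\phi .
\end{equation}
Here $\phi$ may depend on the whole path of $Y$.

Define $G^n_k,q^n_k,u^n_k,J^n$ and $V^n=\sup_\tau J^n(\tau)$ by putting $\rho^n$ in place of $\rho$. We call this the particle problem. By \eqref{eq:unbiased} it satisfies \eqref{eq:drift} with $\rho^n$ on the right side. It also satisfies \eqref{eq:loss}, and $\tau^n_k=\min\{j\ge k:u^n_j\le0\}$ is optimal for it.

\subsection{Regression Monte Carlo}
Let $\cH_k\subset L^2(\tP)$ be a closed convex set of functions of the particle system and the observation at date $k$, for instance the span of finitely many basis functions. Working backwards, the algorithm fits $\hq_k\in\cH_k$ by least squares to simulated values of the cashflow
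\[
\vartheta_{k+1}=G^n_{\hat\tau_{k+1}},\qquad\text{where}\quad \hat\tau_k=\min\{j\ge k:\hq_j\le G^n_j\}\wedge M .
\]
We hold the training sample fixed and take expectations over a new path. The local error in \eqref{eq:old} is
\[
\varepsilon_k=\inf_{F\in\cH_k}\|F-q^n_k\|_2+\Bigl(\|\hq_k-\vartheta_{k+1}\|_2^2-\inf_{F\in\cH_k}\|F-\vartheta_{k+1}\|_2^2\Bigr)^{1/2}.
\]
We put $\scE_k=2^{M-k}\max_{k\le j<M}\varepsilon_j$.

Two numbers describe the output. The value reported on new paths has mean $J^n(\hat\tau_0)$. A controller who runs the filter on real observations and follows the fitted rule earns $J(\hat\tau_0)$.

\section{Error Analysis}\label{sec:errors}

We first bound the filtering error conditionally on the observations. We then transfer that bound to the stopping problem through the index, and finally add the regression error.

\begin{lemma}\label{lem:branch}
Given the configuration before a branching, for real $z_1,\dots,z_n$ and $p\ge2$,
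\[
\tE\Bigl|\sum_i(o_i-n\bar a_i)z_i\Bigr|^p\le C\Bigl(\sum_iz_i^2\Bigr)^{p/2}.
\]
\end{lemma}

\begin{proof}
This is a negative dependence argument, as in \cite{GCW}. Suppose first that all $z_i$ have the same sign. For a node $\nu$ with count $O_\nu$, let $\Phi_\nu(O_\nu)$ be the conditional mean of $\exp(\sum z_io_i)$ given $O_\nu$, where the sum is over the leaves below $\nu$.

Let $\nu',\nu''$ be the children of $\nu$. Each of their counts takes at most two adjacent values, and so does their sum. Hence the outcomes (low, low) and (high, high) cannot both have positive probability. It follows that $O_{\nu'}$ and $O_{\nu''}$ are nonpositively correlated, and that neither can decrease when $O_\nu$ passes from its low to its high value.

By the second fact and induction, all the $\Phi_\nu$ are monotone in the same direction. By the first, $\tE\Phi_\nu=\tE[\Phi_{\nu'}\Phi_{\nu''}]\le\tE\Phi_{\nu'}\,\tE\Phi_{\nu''}$. Iterating and applying Hoeffding's lemma at the leaves gives
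\[
\tE\exp\Bigl(s\sum_i(o_i-n\bar a_i)z_i\Bigr)\le\exp\Bigl(\frac{s^2}8\sum_iz_i^2\Bigr),\qquad s\in\R .
\]
This implies the moment bound. In general, write $z_i=z_i^+-z_i^-$.
\end{proof}

With correlated noise, we do not have a bound on $Q_{s,t}\phi(x)$ that is uniform in $x$ for a fixed path of $Y$. We use the following norms instead. For a measurable function $\phi(x,Y)$, take the $L^p(\tP)$ norm with respect to the increments of $Y$ after $t$. Let $[\phi]_{t,p}$ be the supremum of this norm over $x$ and over the path of $Y$ up to $t$. Call $\phi$ \emph{$t$-regular} if $[\phi]_{t,p}<\infty$ for all $p<\infty$. Jensen's inequality, conditioning at time $t$, and \eqref{eq:amom} show that for $s\le t$, $r\ge0$ and $p\ge1$,
\begin{equation}\label{eq:reg}
\bigl[\,x\mapsto\E'[(a_t^{s,x})^r\,|\phi(X^{s,x}_t)|]\,\bigr]_{s,p}\le C\,[\phi]_{t,p}.
\end{equation}

\begin{lemma}\label{lem:filter}
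Let $t\le T$ and let $\phi$ be $t$-regular.
\begin{itemize}
\item[(a)] For $p\ge2$, we have $\|(\rho^n_t-\rho_t)\phi\|_p\le C[\phi]_{t,2p}/\sqrt n$.
\item[(b)] Almost surely, $\EY|(\rho^n_t-\rho_t)\phi|\to0$.
\item[(c)] If $|\phi|\le1$, then $\bigl\|\sup_n n^{3/2}\,\EY|(\rho^n_t-\rho_t)\phi|^3\bigr\|_p\le C$ for every $p\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $0=s_0<\dots<s_m$ be the multiples of $\delta$ in $[0,t]$. Put $s_{m+1}=t$ and $\phi_l=Q_{s_l,t}\phi$, and abbreviate $(X^{s_l,x}_{s_{l+1}},a^{s_l,x}_{s_{l+1}})$ to $(X_l^x,a_l^x)$. The usual martingale decomposition \cite{DM} reads
\begin{equation}\label{eq:tele}
\begin{aligned}
(\rho^n_t-\rho_t)\phi={}&\frac1n\sum_i\bigl(\phi_0(v_i(0))-\xi_0\phi_0\bigr)+\sum_{l\le m}\frac{A_l}n\sum_i\bigl(a_i\phi_{l+1}(v_i)-\phi_l(v_i(s_l))\bigr)\\
&+\sum_{l<m}\frac{A_{l+1}}n\sum_i(o_i-n\bar a_i)\,\phi_{l+1}(v_i).
\end{aligned}
\end{equation}
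In the terms with index $l$, the pair $(v_i,a_i)$ is taken at time $s_{l+1}$, before branching.

Given $\G_{s_l}\vee\Fy_T$, the $l$-th inner sum in the middle term has independent centered summands. The same is true of the first sum given $\Fy_T$. For such summands, the Marcinkiewicz--Zygmund inequality gives $\tE|\sum_i\eta_i|^p\le Cn^{p/2-1}\sum_i\tE|\eta_i|^p$. For the last term we use Lemma \ref{lem:branch} and
\[
\Bigl(\frac1n\sum_ia_i\Bigr)^p\Bigl(\frac1n\sum_iz_i^2\Bigr)^{p/2}\le\frac1n\sum_i\bigl(a_i^{2p}+|z_i|^{2p}\bigr).
\]
With $\chi_l(x)=\E'[(a_l^x)^{2p}+|\phi_{l+1}(X_l^x)|^{2p}]$, we obtain
\begin{equation}\label{eq:quenched}
n^{p/2}\,\EY|(\rho^n_t-\rho_t)\phi|^p\le C\,\xi_0(|\phi_0|^p)+C\sum_{l\le m}\EY\bigl[A_l^{p-1}\rho^n_{s_l}\chi_l\bigr].
\end{equation}

To prove (a), normalize $[\phi]_{t,2p}\le1$. By \eqref{eq:reg}, $[\phi_0]_{0,p}\le C$ and $[\chi_l]_{s_l,1}\le C$. The increments of $Y$ after $s_l$ are independent of $\G_{s_l}$, so $\tE[A_l^{p-1}\rho^n_{s_l}\chi_l]\le C\,\tE[A_l^p]$. Jensen's inequality and \eqref{eq:amom}, applied period by period, give $\tE[A_l^p]\le C$. This proves (a).

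For $p>2$, part (a) shows that $\sum_n\EY|(\rho_t^n-\rho_t)\phi|^p$ has mean at most $C[\phi]_{t,2p}^p$. This proves (b). Since $\|\rho_t\phi\|_p\le C[\phi]_{t,p}$, it also gives
\[
\tE\sup_n\EY|\rho_t^n\phi|^p\le C[\phi]^p_{t,2p}.
\]
Using this with exponent $3p$ and applying Jensen's inequality, we get
\begin{equation}\label{eq:supn}
\bigl\|\sup_n\EY|\rho^n_t\phi|^3\bigr\|_p\le C[\phi]^3_{t,6p},\qquad p\ge1 .
\end{equation}

For (c), take exponent $3$ in \eqref{eq:quenched} and use $A_l^2\rho^n_{s_l}\chi_l\le(\rho^n_{s_l}1)^3+(\rho^n_{s_l}\chi_l)^3$. By \eqref{eq:reg}, $[\phi_0]_{0,p}$ and $[\chi_l]_{s_l,p}$ are at most $C$ for every $p$. Now apply \eqref{eq:supn} at time $s_l$ to the functions $1$ and $\chi_l$.
\end{proof}

The error in the drift \eqref{eq:drift} is $e_j=e_j(c)=(\rho^n_{t_j}-\rho_{t_j})(f_j-c)$. For $c\in I$ its absolute value is at most
\[
\bar e_j=|(\rho^n_{t_j}-\rho_{t_j})f_j|+L\,|(\rho^n_{t_j}-\rho_{t_j})1| .
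\]
The next lemma shows that a stopping rule can exploit this error only while the running minimum of the index is close to $c$. Put
\[
\Psi_k=\Psi_k(c)=\Dt\sum_{j\ge k}\Bigl(\bar e_j-\tfrac12R_j|\Gamma_{k,j}-c|\Bigr)^+ .
\]

\begin{lemma}\label{lem:compare}
For every stopping time $\tau\ge k$,
\begin{equation}\label{eq:compare}
\tE_k[G^n_\tau-G^n_{\tau^*_k}]+\tfrac12\,\tE_k[G_{\tau^*_k}-G_\tau]\le\tE_k[\Psi_k].
\end{equation}
Moreover, for $k<M$,
\begin{equation}\label{eq:expand}
0\le u^n_k-u_k-\Dt\,\tE_k\sum_{j=k}^{\tau^*_{k+1}-1}e_j\le\tE_k[\Psi_{k+1}].
\end{equation}
\end{lemma}

\begin{proof}
Applying \eqref{eq:drift} to both problems gives
\[
\tE_k[G^n_\tau-G^n_{\tau^*_k}]+\tE_k[G_{\tau^*_k}-G_\tau]=\Dt\,\tE_k\sum_{j\ge k}e_j\bigl(1_{\{\tau>j\}}-1_{\{\tau_k^*>j\}}\bigr).
\]
Subtracting half of \eqref{eq:growth} yields \eqref{eq:compare}.

By \eqref{eq:drift} again, the middle expression in \eqref{eq:expand} equals $\tE_k[G^n_{\tau^n_{k+1}}-G^n_{\tau^*_{k+1}}]$. It is nonnegative because $\tau^n_{k+1}$ is optimal for the particle problem. The upper bound follows from \eqref{eq:compare} at date $k+1$, whose second term is nonnegative.
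\end{proof}

All the terms of \eqref{eq:expand} are right-continuous in $c$. So, almost surely, it holds for all $c\in I$ at once. In particular,
\begin{equation}\label{eq:d}
d_k:=\sup_{c\in I}|u^n_k(c)-u_k(c)|\le2\Dt\,\tE_k\sum_{j\ge k}\bar e_j .
\end{equation}

\begin{lemma}\label{lem:measure}
There is a measure $\mu_k$ on $\R$, independent of $n$ and $c$, with $\mu_k(\R)\le C(T-t_k)$, such that
\begin{equation}\label{eq:beta}
\tE[\Psi_k(c)]\le\beta^n_k(c):=\epsilon\int\min\Bigl(1,\frac{\epsilon^2}{(x-c)^2}\Bigr)\,\mu_k(dx),\qquad\text{where }\epsilon=\frac L{\sqrt n}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Lambda_j=\sup_n(\sqrt n/L)^3\,\EY[\bar e_j^{\,3}]$ and $w_j=\Lambda_j^{1/3}+4\Lambda_j/R_j^2$. By Lemma \ref{lem:filter}(c) and the moment bounds on $1/R_j$, we have $\|w_j\|_p\le C$ for every $p$.

For $y,y'\ge0$ we have $(y-y')^+\le\min(y,\,y^3/y'^2)$. Both $R_j$ and $\Gamma_{k,j}$ are functions of $Y$. Therefore
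\[
\EY\Bigl(\bar e_j-\tfrac12R_j|\Gamma_{k,j}-c|\Bigr)^+\le w_j\,\epsilon\,\min\Bigl(1,\frac{\epsilon^2}{(\Gamma_{k,j}-c)^2}\Bigr).
\]
The claim follows with $\mu_k(B)=\Dt\sum_{j\ge k}\tE[w_j1_{\{\Gamma_{k,j}\in B\}}]$.
\end{proof}

The last lemma is the standard propagation estimate for the regression step; compare \cite{Egloff,Z09} and \cite[Lemmas 2--4]{Lud}. We include it so that the final bound is self-contained.

\begin{lemma}\label{lem:regress}
We have $\|\hq_k-q^n_k\|_2\le\scE_k$ and $0\le V^n-J^n(\hat\tau_0)\le\scE_0$.
\end{lemma}

\begin{proof}
Let $s_k=\sum_{j\ge k}\|\hq_j-q^n_j\|_2$. Apply \eqref{eq:loss} to the particle problem with $u'_j=\hq_j-G^n_j$. This gives $\|q^n_k-\tE_k\vartheta_{k+1}\|_2\le s_{k+1}$ and $0\le V^n-J^n(\hat\tau_0)\le s_0$.

Let $\pr$ be the metric projection onto $\cH_k$. It is a contraction, and $\pr\vartheta_{k+1}=\pr\tE_k\vartheta_{k+1}$. By convexity of $\cH_k$, the second term of $\varepsilon_k$ dominates $\|\hq_k-\pr\vartheta_{k+1}\|_2$. Hence
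\[
\|\hq_k-q_k^n\|_2\le\|\hq_k-\pr\vartheta_{k+1}\|_2+\|\pr\vartheta_{k+1}-\pr q^n_k\|_2+\|\pr q^n_k-q_k^n\|_2\le\varepsilon_k+s_{k+1}.
\]
So $s_k\le\varepsilon_k+2s_{k+1}$. Since $s_M=0$, we get $s_k\le\scE_k$.
\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
Let Assumptions \ref{a:coef} and \ref{a:g} hold, and let the branching be tree-based with period $\delta$. For all $n,M\ge1$, $k<M$ and $c\in I$,
\begin{gather}
\|\hq_k-q_k\|_2\le\scE_k+\frac{C(\|g\|_\infty+LT)}{\sqrt n},\label{eq:T1}\\
\bigl\|\EY[\hq_k]-q_k\bigr\|_1\le\scE_k+\beta^n_{k+1}(c),\label{eq:T2}\\
-\scE_0\le J^n(\hat\tau_0)-V\le\beta_0^n(c),\qquad 0\le V-J(\hat\tau_0)\le2\scE_0+2\beta_0^n(c).\label{eq:T3}
\end{gather}
For all $k\le M$ and $z>0$, the filtering terms satisfy
\begin{equation}\label{eq:T4}
\sup_c\beta^n_k(c)\le\frac{CLT}{\sqrt n},\qquad\int_\R\beta_k^n(c)\,dc\le\frac{CL^2T}{n},\qquad\Leb\Bigl\{c:\sup_nn\beta^n_k(c)>z\Bigr\}\le\frac{CL^2T}z .
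\end{equation}
The constant $C$ depends only on $T$, $\delta$ and $\|h\|_\infty$. On each grid, $\beta^n_k(c)=O(1/n)$ for almost every $c$, and $\beta_k^n(c)=o(n^{-1/2})$ for all but countably many $c$.
\end{thm}

\begin{proof}
We have $|q^n_k-q_k|\le|G^n_k-G_k|+d_k$. Thus \eqref{eq:T1} follows from \eqref{eq:d} and Lemmas \ref{lem:filter}(a) and \ref{lem:regress}.

Next, $\tau^*_{k+1}$ is a function of $Y$, while $\EY[e_j]=0$ and $\EY[G^n_k]=G_k$ by \eqref{eq:unbiased}. Applying $\EY$ to \eqref{eq:expand} therefore gives
\[
0\le\EY[q^n_k]-q_k\le\tE_k\EY[\Psi_{k+1}].
\]
Lemmas \ref{lem:measure} and \ref{lem:regress} now yield \eqref{eq:T2}.

For the same reason $J^n(\tau_0^*)=V$, and so $V^n\ge V$. Taking expectations in \eqref{eq:compare} gives
\[
J^n(\tau)-V+\tfrac12\bigl(V-J(\tau)\bigr)\le\beta^n_0(c)\qquad\text{for every stopping time }\tau .
\]
Take $\tau=\hat\tau_0$. Since $J(\hat\tau_0)\le V$ and $J^n(\hat\tau_0)\ge V^n-\scE_0\ge V-\scE_0$, we obtain \eqref{eq:T3}.

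Finally, \eqref{eq:beta} shows that
\[
\beta^n_k\le\epsilon\mu_k(\R),\qquad\int\beta^n_k\,dc=4\epsilon^2\mu_k(\R),\qquad n\beta^n_k\le L^2\mu_k^* .
\]
Together with \eqref{eq:HL}, this gives \eqref{eq:T4} and the almost everywhere rate. By dominated convergence, $\sqrt n\,\beta_k^n(c)\to L\mu_k(\{c\})$, which vanishes outside a countable set.
\end{proof}

\subsection{Convergence}
By Dynkin's formula, rounding a continuous stopping time up to the grid costs at most $2L\Dt$. So $\Dt$ of order $\eta$ suffices for accuracy $\eta$ in the problem with continuous exercise. To bring the filtering term down to $\eta$ with this step, \eqref{eq:old} asks for $n$ of order $\eta^{-4}$. Theorem \ref{thm:main} asks for order $\eta^{-2}$ at every cost. For the value and the earned reward, order $\eta^{-1}$ suffices on average over $c$, and hence outside a set of costs of any prescribed positive measure.

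\begin{rem}
There is also a criterion at a prescribed cost $c$. Suppose that the mean optimal stopping time $\E[t_{\tau_0^*}]$, as a function of the cost, is H\"older continuous at $c$ with exponent $a\le1$. Then $\beta^n_0(c)=O(n^{-(1+a')/2})$ for every $a'<a$. Indeed, $\E[t_{\tau^*_0}]=\Dt\sum_j\PP(\Gamma_{0,j}>c)$, and $w_j/R_j$ has all moments under $\PP$. H\"older's inequality gives $\mu_0([c-r,c+r])=O(r^{a'})$, and one sums over dyadic $r$ in \eqref{eq:beta}.
\end{rem}

\begin{rem}
The discussion of the Tsitsiklis--Van Roy variant in \cite{Lud} leaves open the sensitivity of the true continuation value to the filter. Let $\bar q^n_k$ be the true continuation function evaluated at $(\rho^n_{t_k},Y_{t_k})$. By \eqref{eq:unbiased}, it is the best value of $\tE_k[G^n_\tau]$ among rules $\tau>k$ that use only $\G_{t_k}$ and later observations. Hence
\[
\tE_k[G^n_{\tau^*_{k+1}}]\le\bar q^n_k\le q^n_k .
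\]
By \eqref{eq:expand}, $\bar q_k^n$ satisfies \eqref{eq:T1} and \eqref{eq:T2} without the term $\scE_k$. Also $\|q^n_k-\bar q^n_k\|_1\le\beta^n_{k+1}(c)$.
\end{rem}

\section{The Leading Term of the Bias}\label{sec:limit}

In this section the grid is fixed and the particle problem is solved exactly. We then have the bracket $J(\tau^n_0)\le V\le V^n$, and we compute both gaps to first order. Two more conditions are needed.

\begin{assume}\label{a:tree}
At each branching, and for each half-open dyadic cube of side at most $1$ that contains particles, these particles are exactly the leaves below some node of the tree.
\end{assume}

\begin{assume}\label{a:ties}
$\PP(\gamma_j=\gamma_k)=0$ whenever $j\ne k$.
\end{assume}

Assumption \ref{a:tree} is a choice of implementation. It can always be met, because two dyadic cubes are either nested or disjoint. The idea that sorting by position makes resampling noise negligible is taken from \cite{GCW}.

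Assumption \ref{a:ties} holds after almost every perturbation of the rewards $g(t_k,\cdot,\cdot)$ by constants. Indeed, such a perturbation adds arbitrary constants to the $f_k$. For $j<k$, the constant added to $f_j$ moves $\gamma_j$ strictly monotonically and leaves $\gamma_k$ unchanged, so Fubini's theorem applies.

In the notation of the proof of Lemma \ref{lem:filter}, let $\upsilon_l(x)$ be the variance of $a_l^x\phi_{l+1}(X^x_l)$ under $\E'$. Define
\[
\Sigma_t(\phi)=\Var_{\xi_0}(\phi_0)+\sum_{l\le m}(\rho_{s_l}1)(\rho_{s_l}\upsilon_l).
\]

\begin{lemma}\label{lem:clt}
Let Assumption \ref{a:tree} hold and let $\phi(x,Y)$ be bounded. For almost every $Y$, the conditional law of $\sqrt n(\rho^n_t-\rho_t)\phi$ converges to $\mathcal N(0,\Sigma_t(\phi))$.
\end{lemma}

\begin{proof}
We condition on $Y$ and multiply \eqref{eq:tele} by $\sqrt n$. Lemma \ref{lem:filter}(b) will be used for countably many test functions, all of them regular by \eqref{eq:reg}.

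The summands in the first line of \eqref{eq:tele} form a martingale difference array. Their conditional variances add up to $\Var_{\xi_0}(\phi_0)+\sum_lA_l\rho^n_{s_l}\upsilon_l$, which tends to the constant $\Sigma_t(\phi)$ in probability. Their conditional third absolute moments add up to at most
\[
Cn^{-1/2}\Bigl(\xi_0(|\phi_0|^3)+\sum_lA_l^2\rho^n_{s_l}\chi_l\Bigr),
\]
with $p=3$ in the definition of $\chi_l$. This tends to $0$ in probability. These two facts imply the stated normal limit for the first line, by the martingale central limit theorem \cite[Corollary 3.1]{HH}.

It remains to show that the second line tends to $0$ in probability. The factors $A_{l+1}$ are tight. Let $z$ be a finite rational combination of indicators of dyadic cubes of side at most $1$. The count at a node differs from its mean by less than $1$, so $\sum_i(o_i-n\bar a_i)z(v_i)$ is bounded uniformly in $n$. Now consider the remainder
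\[
n^{-1/2}\sum_i(o_i-n\bar a_i)(\phi_{l+1}-z)(v_i).
\]
By Lemma \ref{lem:branch}, its second moment given $\G_{s_l}\vee\Fy_T$ is at most $C\rho^n_{s_l}\chi^z/A_l$, where $\chi^z(x)=\E'|(\phi_{l+1}-z)(X^x_l)|^2$. This bound tends in probability to $C\pi_{s_l}\chi^z$. The functions $z$ are dense in $L^2$ of any finite Borel measure on $\R^d$, so $\pi_{s_l}\chi^z$ can be made arbitrarily small.
\end{proof}

At the cost $c=\gamma_k$ the controller is indifferent at date $k$. If she continues, she stops at $\nu_k=\min\{j>k:\gamma_j\le\gamma_k\}\wedge M$. Define
\[
D_k=R_k\,\E_k[t_{\nu_k}-t_k],\qquad \psi_k(x)=\Dt\sum_{j\ge k}\tE_k\bigl[1_{\{j<\nu_k\}}\,Q_{t_k,t_j}(f_j-\gamma_k)(x)\bigr].
\]
Thus $\psi_k(x)$ is her expected gain from continuing when the hidden state is $x$, and $|\psi_k|\le2LT$. Under Assumption \ref{a:ties}, formula \eqref{eq:u} shows that $u_k$ is almost surely differentiable at $\gamma_k$, with derivative $-D_k<0$.

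\begin{lemma}\label{lem:linear}
Let Assumption \ref{a:ties} hold. For $k<M$ and $r>0$, almost surely,
\[
\EY\Bigl[\,\sup_{|c-\gamma_k|\le r/\sqrt n}\sqrt n\,\bigl|u^n_k(c)-u_k(c)-(\rho^n_{t_k}-\rho_{t_k})\psi_k\bigr|\Bigr]\longrightarrow0 .
\]
\end{lemma}

\begin{proof}
For large $n$ the costs in question lie in $I$. By \eqref{eq:unbiased}, at $c=\gamma_k$ the term of \eqref{eq:expand} containing the $e_j$ equals $(\rho^n_{t_k}-\rho_{t_k})\psi_k$. Let $B_k=\emptyset$, and for $j>k$ let
\[
B_j=\bigl\{|\Gamma_{k+1,j}-\gamma_k|\le r/\sqrt n+2\bar e_j/R_j\bigr\}.
\]
Suppose $|c-\gamma_k|\le r/\sqrt n$. Then $|e_j(c)-e_j(\gamma_k)|\le r\bar e_j/(L\sqrt n)$. Outside $B_j$, the events $\{j<\tau^*_{k+1}\}$ and $\{j<\nu_k\}$ agree, and the $j$-th term of $\Psi_{k+1}(c)$ vanishes. By \eqref{eq:expand}, the supremum in the statement is therefore at most $\tE_k[\Upsilon_n]$, where
\[
\Upsilon_n=\Dt\sum_{j\ge k}\sqrt n\,\bar e_j\Bigl(\frac r{L\sqrt n}+2\cdot1_{B_j}\Bigr).
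\]
We have $\EY[(\sqrt n\,\bar e_j)^3]\le L^3\Lambda_j$, and $\Gamma_{k+1,j}\ne\gamma_k$ almost surely. Hence $\EY[1_{B_j}]\to0$, and H\"older's inequality gives $\EY[\Upsilon_n]\to0$ almost surely. This sequence is dominated by a multiple of $\sum_j\Lambda_j^{1/3}$. Therefore $\EY\tE_k[\Upsilon_n]=\tE_k\EY[\Upsilon_n]\to0$ almost surely.
\end{proof}

\begin{thm}\label{thm:limit}
Fix the grid and let Assumptions \ref{a:coef}--\ref{a:ties} hold. For almost every $c\in I$,
\[
\lim_{n\to\infty}n\,(V^n-V)=\lim_{n\to\infty}n\,\bigl(V-J(\tau^n_0)\bigr)=\kappa(c)<\infty,
\]
where
\[
\kappa(c)=\frac d{dc}\sum_{k=0}^{M-1}\tE\Bigl[\frac{\Sigma_{t_k}(\psi_k)}{2D_k}\,1_{\{\gamma_k\le c,\ \gamma_k<\Gamma_{0,k-1}\}}\Bigr].
\]
Consequently $\frac12\bigl(V^n+J(\tau_0^n)\bigr)=V+o(1/n)$ for almost every $c\in I$.
\end{thm}

\begin{proof}
Recall that $V=J^n(\tau_0^*)$. Applying \eqref{eq:loss} to the two problems gives
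\[
V^n-V=\sum_k\tE\bigl[1_{\{\tau_0^*\ge k\}}\lambda(u^n_k,u_k)\bigr],\qquad V-J(\tau_0^n)=\sum_k\tE\bigl[1_{\{\tau_0^n\ge k\}}\lambda(u_k,u^n_k)\bigr].
\]
Fix $k$. Let $H_n(c)$ be the $k$-th integrand of either sum for $c\in I$, and $0$ for $c\notin I$. Put
\[
K_n(x)=\sqrt n\,\EY\bigl[H_n(\gamma_k+x/\sqrt n)\bigr],\quad\text{so that}\quad n\,\tE[H_n(c)]=\sqrt n\,\tE\bigl[K_n(\sqrt n(c-\gamma_k))\bigr].
\]

\emph{Step 1: domination.} If $H_n(c)\ne0$, then $|u_k|+|u^n_k|\le d_k$. Hence $H_n\le\min(d_k,\,d_k^3/u_k^2)$. By \eqref{eq:d} and Jensen's inequality, $\sup_nn^{3/2}\EY[d_k^3]$ is at most a multiple of $\sum_j\tE_k[\Lambda_j]$, which has all moments. Lemma \ref{lem:index} gives $|u_k(c)|\ge\Dt\,R_k|c-\gamma_k|$. So there is an integrable function $w$ of $Y$ with
\[
0\le K_n(x)\le w\min(1,x^{-2})\qquad\text{for all }n\text{ and }x .
\]

\emph{Step 2: convergence of the kernels.} Fix $Y$ outside a null set. Let $x_n\to x$ and $c_n=\gamma_k+x_n/\sqrt n$. Then $\sqrt n\,u_k(c_n)\to-D_kx$. By Lemmas \ref{lem:clt} and \ref{lem:linear}, $\sqrt n\,u^n_k(c_n)$ converges in law to $\zeta-D_kx$, where $\zeta\sim\mathcal N(0,\Sigma_{t_k}(\psi_k))$. Its third absolute moments are bounded.

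For $j<k$, both $u_j(c_n)$ and $u^n_j(c_n)$ tend in probability to $u_j(\gamma_k)$, which is nonzero by Assumption \ref{a:ties}. Hence, at cost $c_n$, the indicators of $\{\tau_0^*\ge k\}$ and $\{\tau_0^n\ge k\}$ both tend in probability to $\iota=1_{\{\gamma_k<\Gamma_{0,k-1}\}}$.

Using the symmetry of $\zeta$, we conclude that $K_n(x_n)\to K(x)$. For the first and second sum respectively,
\[
K(x)=\iota\,\E_\zeta\bigl[(\zeta-D_k|x|)^+\bigr]\qquad\text{and}\qquad K(x)=\iota\,D_k|x|\,\PP_\zeta(\zeta>D_k|x|),
\]
where $\E_\zeta$ and $\PP_\zeta$ refer to the law of $\zeta$. Both kernels are continuous, and $K_n\to K$ locally uniformly. They have the same integral:
\[
\int_\R K(x)\,dx=\iota\,\frac{\E_\zeta[(\zeta^+)^2]}{D_k}=\iota\,\frac{\Sigma_{t_k}(\psi_k)}{2D_k}.
\]

\emph{Step 3: differentiation.} For an integer $m\ge1$ let
\[
K^{(m)}(x)=K(\lfloor mx\rfloor/m)\,1_{\{-m\le x<m\}},\qquad \eta_m=\sup_{n\ge m}\,\sup_x\frac{|K_n(x)-K^{(m)}(x)|}{\theta(x)} .
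\]
By Step 1, the last ratio is at most $5w\min(1,|x|^{-1/2})$. By Step 2, it follows that $\eta_m\to0$ almost surely and in $L^1$. So the measures $\bar\mu_m(B)=\tE[\eta_m1_{\{\gamma_k\in B\}}]$ have total mass tending to $0$.

For an integrable $Z$ write $\mathcal D[Z](c)=\frac d{dc}\tE[Z1_{\{\gamma_k\le c\}}]$. This derivative exists almost everywhere, since the function has bounded variation. Now $K^{(m)}$ is a finite combination of indicators of fixed intervals, with integrable coefficients. Therefore, for almost every $c$,
\[
\sqrt n\,\tE\bigl[K^{(m)}(\sqrt n(c-\gamma_k))\bigr]\longrightarrow\mathcal D\Bigl[\int K^{(m)}\Bigr](c).
\]
Replacing $K^{(m)}$ by $K_n$ with $n\ge m$ changes the left side by at most $\bar\mu_m^*(c)$. Replacing it by $K$ changes the right side by at most $6\mathcal D[\eta_m](c)\le3\bar\mu_m^*(c)$. Thus, almost everywhere,
\[
\limsup_n\Bigl|n\,\tE[H_n(c)]-\mathcal D\Bigl[\int K\Bigr](c)\Bigr|\le4\inf_m\bar\mu^*_m(c).
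\]
The right side vanishes almost everywhere by \eqref{eq:HL}. Summing over $k$ completes the proof.
\end{proof}

The average in Theorem \ref{thm:limit} needs no access to the exact filter. Run a second, independent particle system of any size along the same observations. By \eqref{eq:unbiased}, its reward at the time $\tau^n_0$ chosen by the first system has mean $J(\tau_0^n)$. Averaging a high and a low estimator was proposed for simulated trees by Broadie and Glasserman \cite{BG}. The theorem shows that here equal weights cancel the leading term.

\section{Examples}\label{sec:examples}

We show that the rates above are attained, even with exact regression. Take one-dimensional processes with $b=h=0$, $\alpha=\sigma=1$, $Y_0=0$, and $X_0$ uniform on $[0,2\pi]$. This model satisfies the assumptions of \cite{Lud} as well. We have $\tP=\PP$, all weights equal $1$, and every particle has exactly one offspring, whatever the tree.

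Let $\varphi(t,z)=\e^{t/2}\cos z$ and
\[
S^n_k=\frac1n\sum_{i=1}^n\varphi\bigl(t_k,\,v_i(t_k)-Y_{t_k}\bigr).
\]
Then $(S^n_k)$ is a centered martingale independent of $Y$. Moreover $|S_0^n|\le1$ and $\Var(S_0^n)=1/(2n)$.

\subsection{An Exceptional Cost}
Let $g(t,x,y)=t\,\varphi(t,x-y)$, so that $I\supset[-1,1]$. Then $G_k=-ct_k$ and $V(c)=T(-c)^+$. In the particle problem one may wait until $T$ if $S_0^n>c$, and stop at once otherwise. Hence $V^n(c)\ge T\,\E[(S_0^n-c)^+]$. On every grid, this gives
\[
V^n(0)-V(0)\ge T\,\E[(S_0^n)^+]\sim\frac{T}{2\sqrt{\pi n}},\qquad \int_I\bigl(V^n(c)-V(c)\bigr)\,dc\ge\frac T2\,\E[(S_0^n)^2]=\frac T{4n}.
\]
So the first two bounds in \eqref{eq:T4} have the right order in $n$, and ``almost every'' cannot be replaced by ``every''. The mechanism at $c=0$ is the same as in \cite[Proposition 3.1]{BEHZ}.

At $c=0$ we also have $q_k=0$ and $q^n_k\ge TS^n_k$. Therefore $\|q_k^n-q_k\|_2\ge T\,\E[(S_0^n)^+]$, and the order in \eqref{eq:T1} is attained.

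\subsection{A Positive Leading Coefficient}
Now let $g(t,x,y)=t\,\varphi(t,x-y)+t\,\varphi(t,y)$ and $M=2$. Then $f_k(x,y)=\varphi(t_k,x-y)+\varphi(t_k,y)$. By \eqref{eq:index}, $\gamma_1=\e^{T/4}\cos Y_{T/2}$, and $\gamma_0$ is a constant that is at least $1$. The variable $\gamma_1$ has a density $p$, which is positive on $(-1,1)$. In particular Assumption \ref{a:ties} holds.

We find $D_1=T/2$ and $\Sigma_{t_1}(\psi_1)=(T/2)^2\e^{T/2}/2$. Theorem \ref{thm:limit} gives
\[
\kappa(c)=\frac T8\,\e^{T/2}\,p(c)>0\qquad\text{for almost every }c\in(-1,1).
\]
Thus the bias of the value and the loss of the rule both have exact order $1/n$ on a set of costs of positive measure.

\section{Conclusion}\label{sec:conclusion}

For bounded Lipschitz coefficients, a $C^2_b$ reward and tree-based branching with a fixed period, the filtering term in the error bound of \cite{Lud} does not deteriorate as the exercise grid is refined. Its contribution to the bias and to the loss of the stopping rule is $O(1/n)$ for almost every waiting cost. Under the additional conditions of Section \ref{sec:limit}, the leading term can be computed and cancelled in the estimate of the value.

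Several questions remain open. Our constants depend on $\delta$, and we have not treated the regime in which the branching period shrinks with the grid. For rewards with kinks the bound on $f_k$ grows as $\Dt\to0$, so uniformity in the grid would need a further argument. It would also be useful to have conditions on the coefficients of \eqref{eq:model} that rule out exceptional costs.

\end{document}
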